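# How interesting is an ordinary view?

Claude

*Autonomous unpublished manuscript*

## A converse to concentration in graphical projection pursuit

**Abstract.** Let a data set lie on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Let $T$ be the mean Wasserstein distance from a random one-dimensional projection of the data to the nearly Gaussian average of all projections. Suppose that $T\ge d^{-\kappa}$, with $\kappa$ fixed and $d$ large. We show that, for every $1\le r\le\sqrt d$, a fraction at least $e^{-C_\kappa r^2}$ of all directions gives a distance greater than $c_\kappa rT$. In particular, some projection is $c_\kappa\sqrt d$ times farther away than the average one. For centered isotropic data on this sphere, the conclusion also holds in the bounded-Lipschitz distance. The orders in $r$ and $d$ are optimal.

## 1. Typical projections of high-dimensional data

**Theorem (Diaconis–Freedman [4]; see also Sudakov [15]).** *Consider data sets $x_1,\dots,x_n\in\mathbb R^d$ with $n,d\to\infty$. Suppose that $|x_j|^2/d\to1$ and $\langle x_j,x_k\rangle/d\to0$ in probability, for independent uniform indices $j,k$. Then, for a uniform direction $\theta$, the empirical measure of the numbers $\langle\theta,x_i\rangle$ converges weakly in probability to $\mathcal N(0,1)$.*

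Meckes [9] made this quantitative. Put $B=\sup_{|\theta|=1}\frac1n\sum_i\langle\theta,x_i\rangle^2$. For $t$ above an explicit threshold, the directions at bounded-Lipschitz distance more than $t$ from the Gaussian have measure at most $Ce^{-cdt^2/B}$.

**Interpretation:** A random search takes a long time to find a visibly non-Gaussian view. These results do not say whether there is one to find. Meckes asked how one could recognize that a nearly Gaussian view is interesting. We ask what such views reveal about the other directions.

**Question 1:** Do the small deviations seen in ordinary projections force large deviations elsewhere? If so, how large, and in how many directions?

**Question 2:** If no one-dimensional projection is interesting, what follows for random $k$-dimensional projections?

## 2. An answer to Question 1

### Assumptions on the data

We assume equal lengths: $x_i=\sqrt d\,\omega_i$ with $\omega_i\in\mathbb S^{d-1}$. This covers, for example, all $\pm1$-valued data. Let $\mu$ be the empirical measure of the $\omega_i$, or more generally any probability measure on $\mathbb S^{d-1}$. Call $\mu$ *whitened* if $\int\omega\,d\mu=0$ and $\int\omega\omega^T d\mu=I/d$.

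Let $\mu_\theta$ be the law of $\sqrt d\langle\theta,\omega\rangle$ under $\mu$. Let $\theta$ have the uniform distribution $\sigma$, and put $\pi=\mathbb E\mu_\theta$. The law $\pi$ does not depend on $\mu$, and is within $O(1/d)$ of $\mathcal N(0,1)$ in total variation. Write

$$d_W(\theta)=\sup_{\operatorname{Lip}(f)\le1}\Big|\int f\,d(\mu_\theta-\pi)\Big|,\qquad T=\mathbb E\,d_W(\theta).$$

Define $d_{BL}(\theta)\le d_W(\theta)$ by also requiring $\|f\|_\infty\le1$. Below, $c,C$ are positive universal constants, and subscripts indicate dependence on parameters.

**Theorem 1.** *Let $\kappa\ge1$ and $d\ge d_\kappa$. If $\mu$ is any probability measure on $\mathbb S^{d-1}$ with $T\ge d^{-\kappa}$, then*

$$\mathbb P\big[d_W(\theta)>c_\kappa rT\big]\ge e^{-C_\kappa r^2}\qquad(1\le r\le\sqrt d).$$

*In particular, $\max_\theta d_W(\theta)\ge c_\kappa\sqrt d\;\mathbb E\,d_W(\theta)$.*

For whitened data, bounded test functions already detect the deviation.

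**Theorem 2.** *Let $d\ge d_0$, a universal constant, and let $1\le\kappa\le d^{1/5}$. If $\mu$ is a whitened probability measure on $\mathbb S^{d-1}$ with $T\ge d^{-\kappa}$, then*

$$\mathbb P\big[d_{BL}(\theta)>c\kappa^{-3}rT\big]\ge e^{-C\kappa r^2}\qquad(1\le r\le\sqrt d).$$

Thus deviations of order $d^{-1/2}$ in random views prove that some view is at a *constant* distance from the Gaussian. The theorems also bound the expected waiting time for such a view from above, whereas [9] bounds it from below.

### Earlier work

Bobkov, Chistyakov and Götze [3] give two-sided estimates for average distances of this kind. Exceptional projections of *random* data are studied in [2, 6]. Bartl and Mendelson [1, Lemma 2.5] prove Gaussian-type lower bounds for Gaussian samples, with probability taken over the sample. Here the data are arbitrary, and the scale is their own $T$.

The quantities $T$ and $\max d_W$ are sliced and max-sliced Wasserstein distances. See [12] for comparisons of each with the full Wasserstein distance. Valettas [16] reverses Gaussian concentration for convex functions, but $d_W$ need not extend to a convex function.

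Our proof changes the covariance of a Gaussian direction according to a Hessian. This borrows from Subag's use of Hessians in spin glasses [14], and from the random partial evaluation of cubic forms by Khot and Naor [8]. The positivity used in the next section is that underlying Welch's bound [17].

## 3. Measuring the fluctuations

Put $\nu=\mu-\sigma$ and $\rho=\langle\omega,\omega'\rangle$. Let $P_l$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, normalized by $P_l(1)=1$. Define

$$\alpha_l=\iint P_l(\rho)\,d\mu\,d\mu,\qquad \eta^2=\sup_{l\ge1}\alpha_l,\qquad a_m=\iint\rho^m\,d\nu\,d\nu=\Big\|\int\omega^{\otimes m}d\nu\Big\|^2 .$$

We use two classical facts [11, 13]. First, the kernels $P_l(\rho)$ are positive definite, and $\rho^m$ is a convex combination of $P_0,\dots,P_m$. Second,

$$P_l(\rho)=\mathbb E\big(\rho+i\sqrt{1-\rho^2}\,V\big)^l,\tag{1}$$

where $V$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The even moments of $V$ are at most those of $\mathcal N(0,\frac1{d-1})$.

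**Lemma 3.**

1. *If $U$ is a Haar orthogonal matrix and $f\in L^2(\sigma)$ is Borel, then $\operatorname{Var}\int f(U\omega)\,d\mu\le\eta^2\operatorname{Var}_\sigma f$. Moreover, $T\le4\eta$.*
2. *$a_m\le\eta^2$ for all $m$.*
3. *If $J\ge2$ is even and $J(J+1)\le(d-1)/\sqrt d$, then $\eta^2\le2\max_{m\le J}a_m+3d^{-J/4}$.*

*Proof.* Expand $f=\sum f_l$ in spherical harmonics. By the Funk–Hecke formula,

$$\mathbb E f_l(U\omega)f_m(U\omega')=\delta_{lm}\|f_l\|_2^2P_l(\rho).$$

The variance in part 1 is therefore $\sum_{l\ge1}\alpha_l\|f_l\|_2^2$. Apply this to indicators of caps. If $\Pi$ is the distribution function of $\pi$, we obtain

$$T=\int\mathbb E\big|\mu_\theta(-\infty,y]-\Pi(y)\big|\,dy\le\eta\int\sqrt{\Pi(1-\Pi)}\,dy\le4\eta,$$

since $\Pi(1-\Pi)\le\min\{1/4,\,3/(2y^4)\}$.

Part 2 follows by expanding $\rho^m$ in the $P_l$.

For part 3, the leading coefficient of $P_l$ is $\mathbb E(1+V)^l\le e^{l^2/(2(d-1))}$, by (1). For $l\le J$ this is at most 2, so the same expansion gives $\alpha_l\le2a_l$. For $l>J$, the base in (1) has modulus at most one, and hence

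$$|P_l(\rho)|\le\mathbb E(\rho^2+V^2)^{J/2}\le2\rho^J+(J+1)^{J/2}\,\mathbb EV^J\le2\rho^J+d^{-J/4}.$$

The middle step separates the cases $V^2\le\rho^2/J$ and $V^2>\rho^2/J$. Finally,

$$\iint\rho^Jd\mu\,d\mu=a_J+\iint\rho^Jd\sigma\,d\sigma\le a_J+d^{-J/4}.\qquad\square$$

We will prove Theorems 1 and 2 **with $4\eta$ in place of $T$**, in both hypothesis and conclusion. By Lemma 3 these statements are stronger.

Through Section 6, assume that $4\eta\ge d^{-\kappa}$, that $1\le\kappa\le d^{1/5}$, and that $d$ is large. Let $J$ be the least even integer with $J\ge16\kappa$. Then

$$d^{-J/8}\le\frac{4\eta}d,\qquad \eta\le2\max_{m\le J}\sqrt{a_m}.\tag{2}$$

## 4. An abstract change-of-measure lemma

Let $\mathcal E$ be the class of smooth $f:\mathbb R\to\mathbb C$ with $\|f^{(m)}\|_\infty\le1$ for all $m\ge1$. Set

$$F_f(z)=\int f(\langle z,\omega\rangle)\,d\nu(\omega),\qquad z\in\mathbb R^d.$$

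We treat two cases together: $D=d_W$ with any $f\in\mathcal E$, and $D=d_{BL}$ with $f(y)=e^{iy}$. In both,

$$|F_f(z)|\le\big(1+|z|/\sqrt d\big)\,D(z/|z|).\tag{3}$$

Fix $1\le r\le\sqrt d$. We argue by contradiction from the hypothesis

$$\mathbb P[D(\theta)>t]\le e^{-MJr^2},\tag{H}$$

where $t>0$ and $M\ge42$ will be chosen later. Put

$$\varepsilon=t+\eta\,e^{(7-M/6)J}.$$

Call a matrix $S$ *admissible* if it is positive semidefinite and $\|S\|_{HS}\le r$. Such a matrix has $\operatorname{tr}S\le d$. Let $g,g'$ be independent standard Gaussian vectors in $\mathbb R^d$, and let $Z$ be a standard Gaussian variable.

**Lemma 4.** *Assume (H).*

*(a) If $0\le m\le J-1$ and $S=S(g')$ is measurable and admissible, then*

$$\Big\|\int e^{i\sqrt m\langle g',\omega\rangle-\langle S\omega,\omega\rangle/2}\,d\nu\Big\|_{L^2(g')}\le C\sqrt J\,\varepsilon .$$

*(b) If $D=d_W$, then $|F_f(u)|\le C\sqrt J\,\varepsilon$ for all $f\in\mathcal E$ and $|u|\le2r$.*

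*Proof.* We begin with a crude moment bound. For the monic Hermite polynomials $H_j$,

$$F_f(\sqrt v\,g)=\sum_{j\ge1}\frac{v^{j/2}\,\mathbb Ef^{(j)}(\sqrt vZ)}{j!}\int H_j(\langle g,\omega\rangle)\,d\nu .$$

The last integral has $L^2$ norm $\sqrt{j!\,a_j}$. Hypercontractivity [7] states that a Gaussian polynomial $X$ of degree $j$ satisfies $\|X\|_p\le(p-1)^{j/2}\|X\|_2$ for $p\ge2$. Using Lemma 3 and Cauchy–Schwarz, we obtain, for $v\le J$,

$$\|F_f(\sqrt v\,g)\|_p\le\eta\sum_{j\ge1}\frac{(Jp)^{j/2}}{\sqrt{j!}}\le\eta e^{Jp}.\tag{4}$$

Next let $G$ have law $\mathcal N(0,I+S)$ with $S$ admissible, or $\mathcal N(u,I)$ with $|u|\le2r$. Let $h$ be its density with respect to $\mathcal N(0,I)$. Put $\beta=1/(2r)$, so that $1+\beta$ and $q=2r+1$ are conjugate exponents. We claim that

$$\|h\|_{1+\beta}\le e^r.$$

For the shift, the norm equals $e^{\beta|u|^2/2}$. In the other case the eigenvalues $s_j$ of $S$ satisfy $\beta s_j\le1/2$, and

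$$\log\mathbb Eh(g)^{1+\beta}=-\frac12\sum_j\big[\beta\log(1+s_j)+\log(1-\beta s_j)\big]\le\beta\sum_js_j^2\le\frac r2 .$$

Now put $\xi=\sqrt m\,g'$ and $\Omega=\{z:D(z/|z|)>t\}$. Condition on $g'$. Using (3) outside $\Omega$ and Hölder's inequality on $\Omega$,

$$\mathbb E_G|F_f(\xi+G)|\le t\Big(1+\frac{\mathbb E_G|\xi+G|}{\sqrt d}\Big)+e^r\Big(\mathbb E_g\big|(F_f\mathbf 1_\Omega)(\xi+g)\big|^q\Big)^{1/q}.$$

The first term has $L^2(g')$ norm at most $C\sqrt J\,t$. The vector $\xi+g$ is distributed as $\sqrt{m+1}\,g$, so its direction is uniform. Since $2\le q\le3r$, (4) and (H) bound the $L^2(g')$ norm of the second term by

$$e^r\,\|F_f(\sqrt{m+1}\,g)\|_{2q}\;\mathbb P[D>t]^{1/(2q)}\le\eta\,e^{(7-M/6)Jr}.$$

Hence

$$\|\mathbb E_GF_f(\xi+G)\|_{L^2(g')}\le C\sqrt J\,\varepsilon.\tag{5}$$

Taking $f(y)=e^{iy}$ and $G\sim\mathcal N(0,I+S)$ gives (a), after multiplication by $e^{1/2}$.

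For (b), put $\tilde f=\sum_{j\ge0}(-\frac12)^jf^{(2j)}/j!$. Then $e^{-1/2}\tilde f\in\mathcal E$, and Taylor expansion gives $\mathbb E\tilde f(y+Z)=f(y)$. Thus $F_f(u)=\mathbb EF_{\tilde f}(u+g)$, and (5) applies with $m=0$. $\square$

## 5. A first case: whitened data

For admissible $S$, write

$$s=\langle S\omega,\omega\rangle,\qquad\bar s=\operatorname{tr}S/d\in[0,1],\qquad y=s-\bar s\ge-1 .$$

For any symmetric $S$ we have

$$\int\Big(\langle S\omega,\omega\rangle-\frac{\operatorname{tr}S}d\Big)^Jd\sigma\le\Big(\frac{\sqrt2\,J\|S\|_{HS}}d\Big)^J.\tag{6}$$

To see this, apply hypercontractivity to $\langle Sg,g\rangle-|g|^2\operatorname{tr}S/d$. Then use the independence of $|g|$ and $g/|g|$, together with $\mathbb E|g|^{2J}\ge d^J$.

Lemma 4 controls exponentials of $s$, but we need $s$ itself. The next lemma approximates $s$ by exponentials with an error of one sign. The sign is what lets us integrate the error against an unknown $\mu$.

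**Lemma 5.** *There are $\lambda_0,\dots,\lambda_{J-1}\in[0,\frac12]$ such that, for every admissible $S$,*

$$s=\psi+R,\qquad\psi=\sum_jb_j(S)e^{-\lambda_js},\qquad\sum_j\sup_S|b_j(S)|\le8J^2,$$

*where $0\le R\le y^J/J!$ and $\int R\,d\sigma\le d^{-J/8}$.*

*Proof.* Let $N=J-1$ and $\lambda_j=(1-\cos(j\pi/N))/4$. Let $L_j$ be the Lagrange basis polynomials for these nodes, and put $c_j=-L_j'(0)$.

The sign of $c_j$ is $(-1)^j$. This is also the value at $\lambda_j$ of the Chebyshev polynomial $\cos(N\arccos(1-4\lambda))$. Differentiating that polynomial at $0$ gives $\sum|c_j|=4N^2$.

Interpolate $\lambda\mapsto e^{-\lambda y}$ at the nodes. The error formula for the derivative at the node $0$ gives, for some $\zeta\in[0,\frac12]$,

$$R:=y-\sum_jc_je^{-\lambda_jy}=\frac{y^J}{J!}\,e^{-\zeta y}\prod_{j=1}^N\lambda_j\in\Big[0,\frac{y^J}{J!}\Big].$$

Take $b_j=c_je^{\lambda_j\bar s}+\bar s\,\mathbf 1_{j=0}$. By (6), $\int R\,d\sigma\le(4/\sqrt d)^J\le d^{-J/8}$. $\square$

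**Proposition 6.** *Under (H), for either choice of $D$,*

$$r\eta\le CJ^3\big(\varepsilon+d^{-J/8}+r\sqrt{a_1}+r\sqrt{a_2}\big).\tag{7}$$

*Proof.* Fix an integer $0\le m\le J-2$. Put $\xi=\sqrt m\,g'$ and

$$H=\int e^{i\langle\xi,\omega\rangle}\,\omega\omega^T\,d\nu .$$

Up to sign, this is the Hessian of the Fourier transform of $\nu$ at $\xi$. We have

$$\mathbb E\|H\|_{HS}^2=\iint e^{-m(1-\rho)}\rho^2\,d\nu\,d\nu=\sum_{j\ge0}\frac{e^{-m}m^j}{j!}\,a_{j+2}\ge\frac{a_{m+2}}{3\sqrt J},\tag{8}$$

where the last step keeps only the term $j=m$.

Consider the positive and negative parts of $\operatorname{Re}H$ and $\operatorname{Im}H$. Their four squared Hilbert–Schmidt norms sum to $\|H\|_{HS}^2$. Let $S=S(g')$ be the largest of the four, rescaled to norm $r$, with $S=0$ if $H=0$. Since $R\ge0$,

$$\frac r2\|H\|_{HS}\le|\operatorname{tr}HS|=\Big|\int e^{i\langle\xi,\omega\rangle}s\,d\nu\Big|\le\Big|\int e^{i\langle\xi,\omega\rangle}\psi\,d\nu\Big|+\int R\,d(\mu+\sigma).$$

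Apply Lemma 4(a) to each $2\lambda_jS$. The first term on the right then has $L^2$ norm at most $CJ^{5/2}\varepsilon$. For the second term, the same lemma with $m=0$ gives, for every admissible $S$,

$$\int R\,d(\mu+\sigma)=\int s\,d\nu-\int\psi\,d\nu+2\int R\,d\sigma\le r\sqrt{a_2}+CJ^{5/2}\varepsilon+2d^{-J/8}.$$

Together with (8), this bounds $r\sqrt{a_{m+2}}$ by the right side of (7). The same bound is trivial for $r\sqrt{a_1}$. Now use (2). $\square$

**Proof of Theorem 2.** For whitened data, $a_1=a_2=0$. Take $D=d_{BL}$ and $t=\delta r\eta/J^3$. If (H) held, then (7) and (2), divided by $r\eta$, would give

$$1\le C\delta+CJ^3e^{(7-M/6)J}+4CJ^3/d .$$

Since $J\le18\kappa\le18d^{1/5}$, this is false for suitable universal $\delta$, $M$ and $d_0$. Therefore $\mathbb P[d_{BL}>\delta r\eta/J^3]>e^{-MJr^2}$. $\square$

## 6. Extending to all data on the sphere: control of outliers

Without whitening, $a_2$ may come from a few points at which $s$ is large. Lipschitz tests with covariance $S$ see only $\sqrt s$ at those points. We therefore use covariance $S^2$, and the inequality $s\le|S\omega|$.

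**Proposition 7.** *If (H) holds with $D=d_W$, then*

$$r(\sqrt{a_1}+\sqrt{a_2})\le C_J\varepsilon',\qquad\text{where }\varepsilon'=\varepsilon+d^{-J/8}.$$

*Proof.* The bound on $a_1$ is Lemma 4(b) applied to the identity function.

For $a_2$, it suffices to show that $|\int s\,d\nu|\le C_J\varepsilon'$ for all admissible $S$. One then takes $S$ proportional to the positive or negative part of $\int\omega\omega^Td\nu$.

Split $S=S_1+S_2$ spectrally, placing the eigenvalues at most $rd^{-1/4}$ in $S_1$ and the others in $S_2$. Write $s_i=\langle S_i\omega,\omega\rangle\le|S_i\omega|$.

*Small eigenvalues.* Put $\bar v=\operatorname{tr}S_1^2/d\le1$ and $w=|S_1\omega|^2-\bar v$. Define

$$h_1(z)=\int_0^1\sum_{j=0}^J(-1)^j\binom Jj e^{j\tau^2\bar v/(2J)}\cos\big(\tau z\sqrt{j/J}\big)\,\frac{d\tau}{\tau^2}.$$

The sum is $O(\tau^2)$ at zero, so the integral converges. Also $h_1\in C_J\mathcal E$. For the first derivative this follows from the boundedness of the sine integral, and for higher derivatives it is immediate. Gaussian averaging gives

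$$\mathbb E\,h_1(\langle S_1g,\omega\rangle)=\int_0^1\big(1-e^{-\tau^2w/(2J)}\big)^J\frac{d\tau}{\tau^2}=:b(w).$$

Here $0\le b(w)\le w^J$ for $w\ge-1$. Rescaling $\tau$ shows that $b(w)\ge c_J\sqrt w$ for $w\ge1$.

Gaussian concentration gives $\mathbb P[|S_1g|>2r]\le e^{-\sqrt d/2}$. Use Lemma 4(b) outside this event, and the trivial bound $|F_{h_1}(u)|\le C_J|u|$ on it. This yields $|\int b(w)\,d\nu|\le C_J\varepsilon'$.

Since $\|S_1^2\|_{HS}\le d^{3/4}$, (6) gives $\int b(w)\,d\sigma\le C_Jd^{-J/4}$. When $s_1\ge2$ we have $w\ge\frac34s_1^2$. Consequently

$$\int_{s_1\ge2}s_1\,d\mu\le C_J\int b(w)\,d\mu\le C_J\varepsilon'.\tag{9}$$

*Large eigenvalues.* Put $\ell=\max\{1,rd^{-3/8}\}$. If $s_2\ge2$, then $|S_2\omega|\ge2$ and

$$|S_2\omega|^2\ge rd^{-1/4}s_2\ge r^2d^{-3/4}.$$

Thus $|S_2\omega|\ge\ell$. Define

$$h_2(z)=\ell\int_0^1\Big(1-\cos\frac{\tau z}{J\ell}\Big)^J\frac{d\tau}{\tau^2}.$$

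The function $(1-\cos x)^J$ is a linear combination of the functions $1-\cos jx$ with $j\le J$. So, as before, $h_2\in C_J\mathcal E$. Moreover $0\le h_2(z)\le\ell(z/\ell)^{2J}$, and $h_2(z)\ge c_J|z|$ for $|z|\ge\ell/2$.

For $|u|\le r$,

$$\int h_2(\langle u,\omega\rangle)\,d\sigma\le C_J\,\ell\Big(\frac r{\ell\sqrt d}\Big)^{2J}\le C_Jd^{-J/8}.$$

Lemma 4(b) therefore gives $\int h_2(\langle u,\omega\rangle)\,d\mu\le C_J\varepsilon'$.

Now take $u=S_2e$, where $e$ has independent random signs as its coordinates in an eigenbasis of $S_2$. Then $|u|\le r$ always. By the Paley–Zygmund inequality, $|\langle u,\omega\rangle|\ge|S_2\omega|/2$ with probability at least $3/16$. Averaging over the signs gives

$$\int_{s_2\ge2}s_2\,d\mu\le C_J\varepsilon'.\tag{10}$$

*The remaining points.* From (9) and (10), $\int_{s\ge4}s\,d\mu\le C_J\varepsilon'$. Lemma 5 gives both $R\le y^J/J!$ and $R\le s+8J^2$, so

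$$R\le C_J\Big[\big(1-e^{-y/(2J)}\big)^J+s\mathbf 1_{s\ge4}\Big].$$

The first term in brackets is a combination of functions $e^{-\lambda s}$ with $0\le\lambda\le\frac12$ and coefficients bounded by $C_J$. Its $\nu$-integral is at most $C_J\varepsilon$, by Lemma 4(a). Its $\sigma$-integral is at most $C_Jd^{-J/2}$, by (6). Hence $\int R\,d\mu\le C_J\varepsilon'$, and

$$\Big|\int s\,d\nu\Big|\le\Big|\int\psi\,d\nu\Big|+\int R\,d(\mu+\sigma)\le C_J\varepsilon'.\qquad\square$$

**Proof of Theorem 1.** Take $D=d_W$ and $t=\delta r\eta$. Under (H), Propositions 6 and 7 and (2) give

$$1\le C_J\big(\delta+e^{(7-M/6)J}+4/d\big),$$

with $C_J$ independent of $\delta$ and $M$. This is false for suitable $\delta$, $M$ and $d_\kappa$ depending only on $\kappa$. Hence (H) fails, which proves the theorem. $\square$

## 7. Summary and sharpness

For whitened data, $\alpha_1=0$, and (1) gives $\alpha_l\le\frac1d+\frac1{d-1}$ for $l\ge2$. Thus $T\le6/\sqrt d$ for large $d$. Also $d_W$ is 1-Lipschitz in $\theta$. Lévy's lemma and Theorem 2 with $\kappa=1$ now give the following.

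**Corollary 8.** *Let $0<b\le1$ and $d\ge\max\{d_0,b^{-2}\}$. If $\mu$ is a whitened probability measure on $\mathbb S^{d-1}$ with $T\ge b/\sqrt d$, then*

$$e^{-Cdt^2/b^2}\le\mathbb P[d_{BL}(\theta)>t]\le Ce^{-cdt^2}\qquad(12/\sqrt d\le t\le cb).$$

For such data, the exponent in Meckes's inequality has the right order throughout this range.

- **The orders in $r$ and $d$ are optimal.** Let $\mu_0$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. By the central limit theorem and the delta method, $\|\theta\|_1-\sqrt{2d/\pi}$ has a nondegenerate Gaussian limit (here $\pi$ is the number). Testing with $f(y)=|y|$ shows that $T\asymp d^{-1/2}$. Hence $\max d_W\le2\le C\sqrt d\,T$, and Lévy's lemma gives $\mathbb P[d_W>CrT]\le Ce^{-r^2}$. Replacing $\mu_0$ by $p\mu_0+(1-p)\sigma$ multiplies all distances by $p$, giving examples with every smaller $T$.

- **Whitening cannot simply be omitted from Theorem 2.** For $p\delta_{e_1}+(1-p)\sigma$ we have $T\ge cp$, while $d_{BL}\le2p$ in every direction.

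- **Finite data always fluctuate.** By (1), $\alpha_l\to(\mu\otimes\mu)\{\rho=\pm1\}$ along even $l$. So $\eta^2\ge1/n$ for $n$ data points. If $n\le d^{2\kappa}$ and $d\ge d_\kappa$, the $\eta$-form of Theorem 1 gives $\mathbb P[d_W>c_\kappa r/\sqrt n]\ge e^{-C_\kappa r^2}$ for $1\le r\le\sqrt d$.

We do not know whether the lower bound on $T$ can be removed from Theorems 1 and 2.

## 8. Projections of higher dimension

Let $\Theta=(\theta_1,\dots,\theta_k)$ be a uniform point of the Stiefel manifold. Let $\mu_\Theta$ be the law of $(\sqrt d\langle\theta_j,\omega\rangle)_{j\le k}$ under $\mu$, and put $\pi_k=\mathbb E\mu_\Theta$. The following answers Question 2.

**Theorem 9.** *Let $\mu$ be a probability measure on $\mathbb S^{d-1}$, and put $\Delta=\max_\theta d_W(\theta)$. For $\kappa\ge1$, $d\ge d_\kappa$, $1\le k\le d$ and Borel $f\in L^2(\pi_k)$,*

$$\operatorname{Var}\int f\,d\mu_\Theta\le C_\kappa\Big(\frac{\Delta^2}d+d^{-2\kappa}\Big)\operatorname{Var}_{\pi_k}f .$$

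*In particular, fix $b\ge0$ and $\delta>0$. If $d\to\infty$ with $\Delta\le d^{-b}$ and*

$$k\le(2+4b-\delta)\frac{\log d}{\log\log d},$$

*then $\mathbb E\,d_{BL}\big(\mu_\Theta,\mathcal N(0,I_k)\big)\to0$.*

Under length and covariance assumptions alone, the sharp coefficient of $\log d/\log\log d$ is 2, by Meckes [10]. The absence of interesting one-dimensional views therefore extends the range of $k$.

*Proof.* By the $\eta$-form of Theorem 1, either $4\eta<d^{-\kappa}$ or $\eta\le C_\kappa\Delta/\sqrt d$. The variance bound follows from Lemma 3.

For the second assertion take $\kappa=b+1$, so that $\eta\le C_bd^{-b-1/2}$. Fix $0<\epsilon<1$. Partition the ball of radius $\sqrt k/\epsilon$ into $m\le(C\sqrt k/\epsilon^2)^k$ cells $A$ of diameter at most $\epsilon$. The complement of the ball has $\pi_k$-measure at most $\epsilon^2$. Applying Lemma 3 to each cell,

$$\mathbb E\,d_{BL}(\mu_\Theta,\pi_k)\le4\epsilon+\sum_A\mathbb E|\mu_\Theta(A)-\pi_k(A)|\le4\epsilon+\eta\sqrt m .$$

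The condition on $k$ gives $\sqrt m\le d^{\,b+1/2-\delta/4+o(1)}$, so $\eta\sqrt m\to0$. Now let $\epsilon\to0$. Finally, the total variation distance from $\pi_k$ to $\mathcal N(0,I_k)$ tends to zero whenever $k=o(d)$ [5]. $\square$
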